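# LEARNING ON COMPACT CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Terwijn's limit lemma for continuous functionals. On a class that is compact in the Stone topology, every arithmetical sentence turns out to be equivalent to a quantifier-free one. Both conditions of the lemma follow at once.

## §1. Introduction.

What can be determined by a convergent sequence of guesses is often exactly what can be defined by a $\Delta_2$-formula. The prototype is Shoenfield's Limit Lemma [8] for sets of numbers. For classes of sequences and guesses that need not be computable, there are topological counterparts, for which see Kelly [3] and Gasarch et al. [1]. Martin, Sharma, and Stephan [4] treat learning, logic, and topology in a single framework. Two results in which a noncomputable learner yields a first-order definition are relevant here. The first concerns learners that read the atomic diagram of a countable structure and guess the truth value of a sentence.

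**THEOREM 1.1.** (Osherson, Stob, and Weinstein [7]) *The sentences whose truth value can be learned in the limit on the countable models of a theory $T$ are exactly those that are $\Delta_2$ over $T$.*

The second is the subject of this note. Let $\mathcal L$ be the language of first-order arithmetic expanded by a unary predicate $X$. For an $\mathcal L$-sentence $\varphi$ and $A\in2^\omega$, we write $\varphi(A)$ if $\varphi$ holds in the standard model with $X$ interpreted as $A$. (Number parameters, if any, are replaced by numerals.) The classes $\{A:\varphi(A)\}$ are the basic closed sets of the *Stone topology* on $2^\omega$. As sentences can be negated, they are also its basic open sets.

Let $\mathcal A\subseteq 2^\omega$. Two sentences are *equivalent on* $\mathcal A$ if they hold for the same members of $\mathcal A$. A sentence is $\Delta_2$ if it has both a $\Sigma_2$ and a $\Pi_2$ equivalent.[^1] A *functional* is a possibly partial map $\Phi:2^\omega\times\omega\to\omega$. The notation $\lim\Phi=\varphi(\mathcal A)$ means that for each $A\in\mathcal A$ the limit $\lim_s\Phi(A,s)$ exists, and is $1$ if $\varphi(A)$ and $0$ if $\neg\varphi(A)$.

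**THEOREM 1.2.** (Terwijn [11, Theorem 3.3]) *For a Stone compact class $\mathcal A\subseteq2^\omega$ and an $\mathcal L$-sentence $\varphi$, each of these conditions implies the other:*

(i) *$\lim\Phi=\varphi(\mathcal A)$ for some partial continuous functional $\Phi$,*

(ii) *$\varphi$ is equivalent on $\mathcal A$ to a $\Delta_2$-sentence of $\mathcal L$.*

The only earlier proof we know is the one outlined in [11]. For (i)⇒(ii) it refers to the proof of Theorem 1.1, which finds locking sequences for the learner, extracts $\Sigma_2$-sentences from them by compactness, reduces these to a finite disjunction by compactness again, and then does the same for $\neg\varphi$. For (ii)⇒(i) it uses a learner that searches for refutations of the $\Sigma_2$-definitions of $\varphi$ and $\neg\varphi$.

In section 2 we prove Theorem 1.2 by showing that its hypothesis alone implies strong forms of both (i) and (ii). There is then no learner to analyze and no convergence to verify. Section 3, which is not needed for the proof, describes the classes that satisfy the hypothesis.

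## §2. A short proof.

For a finite binary string $\sigma$, the *cylinder* $[\sigma]=\{A:\sigma\sqsubset A\}$ is defined by the quantifier-free sentence
$$\chi_\sigma\;=\;\bigwedge_{\sigma(i)=1}X(\underline i)\;\wedge\bigwedge_{\sigma(i)=0}\neg X(\underline i),$$
where $\underline i$ is the numeral for $i$. (Empty conjunctions and disjunctions are read as $0=0$ and $0\neq0$.) The cylinders form a basis for the usual *Cantor topology*, which is Hausdorff. In particular, every Cantor open set is Stone open.

**THEOREM 2.1.** *If $\mathcal A\subseteq 2^\omega$ is Stone compact, then every $\mathcal L$-sentence $\varphi$ is equivalent on $\mathcal A$ to a finite disjunction $\chi_{\sigma_1}\vee\dots\vee\chi_{\sigma_k}$.*

PROOF. The classes
$$\mathcal P=\{A\in\mathcal A:\varphi(A)\},\qquad \mathcal Q=\{A\in\mathcal A:\neg\varphi(A)\}$$
are Stone closed in $\mathcal A$, so they are Stone compact. Hence they are also compact in the coarser Cantor topology. That topology is Hausdorff, so $\mathcal Q$ is Cantor closed, and the cylinders disjoint from $\mathcal Q$ therefore cover $\mathcal P$. Choose a finite subcover $[\sigma_1],\dots,[\sigma_k]$. Then $\chi_{\sigma_1}\vee\dots\vee\chi_{\sigma_k}$ is true throughout $\mathcal P$ and false throughout $\mathcal Q$. ⊣

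PROOF OF THEOREM 1.2. Take $\sigma_1,\dots,\sigma_k$ from Theorem 2.1. The disjunction of the $\chi_{\sigma_j}$ is quantifier-free, so (ii) holds. Put
$$\Phi(A,s)=\begin{cases}1&\text{if }\sigma_j\sqsubset A\text{ for some }j,\\ 0&\text{otherwise.}\end{cases}$$
This functional is total and recursive, hence continuous. For $A\in\mathcal A$ it gives the truth value of $\varphi(A)$ at every stage $s$, so (i) holds. Since both conditions are true, they are equivalent. ⊣

Thus the learner in (i) can always be taken to be recursive, to read a fixed finite number of bits, and never to change its mind.

The topological idea in Theorem 2.1 is classical. It is the reason why a continuous bijection from a compact space onto a Hausdorff space is a homeomorphism (see Munkres [5, §26]). Similar reasoning underlies the separation lemma of model theory [10, §3.1] and the theorem of Trakhtenbrot and Nerode on truth-table reductions (see [6]). What we add is the observation that it applies to the two topologies on $\mathcal A$, and that this settles Theorem 1.2.

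## §3. A look at the hypothesis.

Theorem 2.1 leads to a description of the Stone compact classes.

**PROPOSITION 3.1.** *A class $\mathcal A\subseteq2^\omega$ is Stone compact if and only if it is Cantor closed and every $\mathcal L$-sentence is equivalent on $\mathcal A$ to a quantifier-free one.*

PROOF. A Stone compact class is Cantor compact, hence Cantor closed, and Theorem 2.1 gives the rest. Conversely, a quantifier-free sentence mentions only finitely many bits of $X$, so it defines a Cantor clopen class. Under the stated conditions the two topologies therefore agree on $\mathcal A$, and $\mathcal A$ is compact in the Cantor topology. ⊣

**EXAMPLE 3.2.** Stone compact classes can be uncountable. We work in the Cantor topology and use two standard facts [2, §§6, 8]: every Borel set differs from an open set by a meager set, and every comeager subset of $2^\omega$ contains a homeomorphic copy of $2^\omega$. The countably many classes $\{A:\varphi(A)\}$ are Borel, so there is a single comeager class $\mathcal G$ on which each of them agrees with an open set. The two topologies coincide on $\mathcal G$, so any copy of $2^\omega$ inside $\mathcal G$ is Stone compact.

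**EXAMPLE 3.3.** The whole space $2^\omega$ is not Stone compact. Any finitely many of the sentences
$$\exists x\,X(x),\quad \neg X(\underline0),\quad\neg X(\underline1),\quad\neg X(\underline 2),\quad\dots$$
hold for some $A$, but no $A$ satisfies them all. They do hold together in a structure with a nonstandard element. This marks the difference between Theorems 1.1 and 1.2. Distinct points of $2^\omega$ are separated by quantifier-free sentences, whereas two models of a theory may agree on all such sentences and still disagree on $\varphi$. For this reason the argument of section 2 does not give a proof of Theorem 1.1.

Terwijn [11, Proposition 3.5] showed that Theorem 1.2 fails for arbitrary classes. The following variant shows that Cantor compactness does not suffice either. It keeps his device of sets that describe themselves by their least element, and uses an index set in place of his diagonalization.

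**PROPOSITION 3.4.** *For some Cantor compact class $\mathcal A$ and some sentence $\varphi$, condition (i) of Theorem 1.2 is true and condition (ii) is false.*

PROOF. Let $W_{n,s}$ be the finite part of the $n$-th c.e. set $W_n$ enumerated by stage $s$. The set $\mathrm{Inf}=\{n:W_n\text{ is infinite}\}$ is $\Pi^0_2$-complete [9], and so is not $\Sigma^0_2$. The sets
$$A_n=\{n\}\cup\{n+s+1: W_{n,s+1}\neq W_{n,s}\}$$
are uniformly computable, and $A_n$ is infinite exactly when $n\in\mathrm{Inf}$. Since $\min A_n=n$, they converge to $\emptyset$ in the Cantor topology. Hence $\mathcal A=\{\emptyset\}\cup\{A_n:n\in\omega\}$ is Cantor compact.

Let $\varphi$ say that $X$ is infinite. Put $\Phi(A,s)=1$ if $A$ has an element below $s$ and $\min A\in\mathrm{Inf}$, and put $\Phi(A,s)=0$ otherwise. This value depends only on $A{\restriction}s$, so $\Phi$ is continuous, and $\lim\Phi=\varphi(\mathcal A)$. If a $\Sigma_2$-sentence $\psi$ were equivalent to $\varphi$ on $\mathcal A$, then $\mathrm{Inf}=\{n:\psi(A_n)\}$ would be $\Sigma^0_2$, a contradiction. ⊣

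[^1]: It makes no difference below whether these equivalences are required on $\mathcal A$, on all of $2^\omega$, or in pure logic. A quantifier-free sentence is $\Delta_2$ in each sense, by adding vacuous quantifiers.
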